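# Stochastic AUC Optimization With Linear Convergence Beyond Smooth Losses

Claude

*Autonomous unpublished manuscript*

Natole, Ying and Lyu proved that a stochastic algorithm for maximizing the area under the ROC curve (AUC) converges linearly when the loss is the square loss and the penalty is strongly convex. We remove both restrictions. The loss may be non-smooth, and the objective need only grow quadratically around its minimizer. In the accelerated rate, the smoothness constant is replaced by the average reciprocal distance from the optimal margins to the kinks of the loss. The algorithm does not need to know this quantity. For the hinge loss, the bound is never worse than the known rate of order $\epsilon^{-1/2}$. When the scores have a bounded density, it equals the square-loss rate up to logarithmic factors, down to an explicit and very small error. The exact hinge-loss minimizer can also be found with logarithmically many passes and small subproblems.

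**Keywords:** AUC maximization, hinge loss, linear convergence, stochastic optimization, smoothed analysis

## 1. INTRODUCTION

The AUC of a scoring function is the fraction of positive–negative pairs that it orders correctly. It is usually maximized by minimizing a convex surrogate loss averaged over all such pairs. With $n$ examples there can be of order $n^2$ pairs, and a useful algorithm cannot visit them all.

Natole, Ying and Lyu [1, Theorem 4.1] proved linear convergence of their stochastic primal-dual algorithm SPDAM for the square loss with a $\lambda$-strongly convex penalty. With batch size $m$ and features of norm at most $\kappa$, the scheme they adapt [2] reaches accuracy $\epsilon$ in

$$O\Big(\Big(\frac nm+\kappa\sqrt{\frac{n}{m\lambda}}\Big)\log\frac1\epsilon\Big)\tag{1}$$

iterations. The contraction factor printed in [1] corresponds to a further factor $1/\lambda$, and we take (1) as the benchmark. The logistic and hinge losses are left open in [1]. The hinge loss is the harder case, since smoothing it uniformly replaces $\log(1/\epsilon)$ by $\epsilon^{-1/2}$.

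In this work, each pair is smoothed at its own scale. We obtain three results.

- **An accelerated rate without smoothness (Theorem 4.1).** For every dataset, and for a class of losses including the square, logistic and hinge losses, the rate depends on a condition number measured at the minimizer. Bound (1) is a special case.
- **Exact termination (Theorem 4.2).** The hinge-loss minimizer is found with logarithmically many passes and subproblems. Up to a logarithm, the size of a subproblem is bounded by the same condition number.
- **Bounds for random data (Theorem 5.1).** A bound $\rho$ on the density of the scores takes the place of the smoothness constant. Consider balanced classes with randomly perturbed features and $\rho\kappa^2/\lambda\lesssim n/\log n$. Then $\tilde O(n)$ iterations with $m=1$ reach error $\tilde O(\rho\kappa^4/(\lambda^2n^4))$, where the $\epsilon^{-1/2}$ bound gives at least about $n^2$ iterations.

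Here $\tilde O$ hides logarithmic factors. For the square loss our bound equals the best known mini-batch bound for smooth finite sums [7]. The advance over the state of the art concerns non-smooth losses, and it necessarily depends on the data through our condition number.

Section 2 reviews related work. Section 3 states the problem and constructs the smooth surrogates. Section 4 gives the algorithm and its analysis. Section 5 treats random data, and Section 6 concludes.

## 2. RELATED WORK

SPDAM builds on the saddle point formulation of square-loss AUC maximization in [3]. Other linearly convergent methods for that loss appear in [4, 5]. The survey [6] also describes methods for general losses, with sublinear rates.

For a sum of $n$ smooth terms with condition number $Q$, Katyusha [7] needs $O(n/m+\sqrt{nQ}/m+\sqrt Q)$ mini-batch iterations to halve the error. Lan, Li and Zhou [9] obtain acceleration under quadratic growth. For Lipschitz terms, the best general first-order bound is $O(n\log(1/\epsilon)+\kappa\sqrt{n/(\lambda\epsilon)})$ [7], or that of stochastic gradient descent if smaller. Woodworth and Srebro [10] give a corresponding worst-case oracle lower bound.

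For the pairwise hinge loss, Joachims [11] computes subgradients by sorting, and his iteration bound is polynomial in $1/\epsilon$. Linear rates for dual SVM methods [12] involve Hoffman-type constants. The interior point method of [13], applied to $N$ pairs in dimension $d$, takes time $\tilde O(Nd+d^6\sqrt N)$. Recent hard-margin algorithms [14] depend polynomially on the inverse accuracy.

The closest earlier results use the distribution of the optimal margins. The refined analysis of Shalev-Shwartz and Zhang [15] counts the examples near the kink, but remains polynomial in $1/\epsilon$ when the margins have a positive density there. Vainsencher, Liu and Zhang [16] sample according to local smoothness, for smooth losses and without acceleration. Portnoy and Koenker [17] shrink quantile regression problems by aggregating the observations with large residuals.

We also use several known ideas. These are smoothing [19], iterative refinement [20], sampling pairs inversely to their current separation [18], algorithmic stability [21] and safe screening [22]. Our inner loop is a variant of loopless Katyusha [7, 8], with the importance sampling of [26]. What is new, to our knowledge, is a smoothing scheme whose condition number along the whole run is controlled by the margins at the minimizer, together with the fine-scale estimate in Theorem 5.1(b).

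## 3. PROBLEM STATEMENT

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, with $\|x_i\|\le\kappa$. The classes have sizes $n_+,n_-\ge1$, and $N=n_+n_-$. Scoring functions are linear.

### 3.1. AUC Optimization

We consider losses of the form

$$\ell(s)=\ell_0(s)+c\int|s-b|\,\nu(db).$$

Here $\ell_0$ is convex with an $L$-Lipschitz derivative, $c\ge0$, $L+c>0$, and $\nu$ is a probability measure with a finite first moment.

The square loss has $c=0$ and $L=2$. The hinge loss $(1-s)_+$ has $\ell_0(s)=(1-s)/2$, $L=0$, $c=1/2$ and $\nu$ concentrated at $1$. The logistic loss can be written with $c=0$, or with $L=0$, $c=1/2$ and $\nu$ the logistic distribution.

A *term* is a triple $a=(i,j,b)$ with $y_i=1$ and $y_j=-1$. We write $\mathbb E_a$ for the average over a uniform pair $(i,j)$ and $b\sim\nu$. Put $x_a=x_i-x_j$, and call $\xi_a(\mathbf w)=\langle\mathbf w,x_a\rangle-b$ the *slack* of $a$. For a proper closed convex penalty $g$, the objective is

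$$P(\mathbf w)=\mathbb E_a\big[\ell_0(\langle\mathbf w,x_a\rangle)+c|\xi_a(\mathbf w)|\big]+g(\mathbf w).$$

We assume that $P$ has a minimizer $\mathbf w^*$, with value $P^*$, and that for some $\lambda>0$,

$$P(\mathbf w)-P^*\ge\frac\lambda2\|\mathbf w-\mathbf w^*\|^2\quad\text{for all }\mathbf w.\tag{2}$$

This holds whenever $P$ is $\lambda$-strongly convex. Set $\mu=\lambda/(4\kappa^2)$. For $\tau>0$, define

$$H(\tau)=c\,\mathbb E_a\frac1{\max\{|\xi_a(\mathbf w^*)|,\tau\}},\qquad Q(\tau)=\frac{L+H(\tau)}\mu .$$

Both are non-increasing in $\tau$, and $H(\tau)\le c/\tau$.

Let $F(r)$ be the fraction of terms with $|\xi_a(\mathbf w^*)|\le r$. Then $H(\tau)=c\int_\tau^\infty F(r)r^{-2}dr$. Since $F\le1$, it follows that

$$F(r)\le\rho r+\varepsilon_0\ \text{ for all }r>0\quad\Longrightarrow\quad H(\tau)\le c\rho\Big(1+\log_+\frac1{\rho\tau}\Big)+\frac{c\,\varepsilon_0}\tau.\tag{3}$$

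### 3.2. Representation by Smooth Surrogates

For $r>0$ let $h_r(\xi)=|\xi|+(r-|\xi|)_+^2/(2r)$. This Huber function is convex, has a $1/r$-Lipschitz derivative, and is non-decreasing in $r$. It satisfies $|\xi|\le h_r(\xi)\le\max\{|\xi|,r\}$.

Fix $\tau_0>0$ and $\gamma\in[0,\tau_0]$. The main algorithm uses $\gamma=0$. For $k\ge0$ put

$$\tau_k=2^{-k}\tau_0,\qquad\varphi_k=\tau_k\max\{\tau_k,\gamma\}.$$

Let $W_k$ take values in $\{\tau_0,\dots,\tau_k\}$, with $\Pr(W_k\ge\tau_l)=\varphi_k/\varphi_l$. Define

$$B_k(\mathbf w)=c\,\mathbb E_a\mathbb E_{W_k}\big[h_{W_k}(\xi_a(\mathbf w))-|\xi_a(\mathbf w)|\big],\qquad P_k=P+B_k .$$

The variables $W_k$ decrease stochastically in $k$, so $0\le B_{k+1}\le B_k$. The term $B_k$ acts as a barrier: it is large when many slacks are small.

Now fix an *anchor* $\tilde{\mathbf w}\in\operatorname{dom}g$. Let $r_a$ be the largest of $\tau_0,\dots,\tau_k$ that is at most $|\xi_a(\tilde{\mathbf w})|/2$, and let $r_a=\tau_k$ if there is none. The surrogate at $\tilde{\mathbf w}$ is $S=f+g$, where $f=\mathbb E_af_a$ and

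$$f_a(\mathbf w)=\ell_0(\langle\mathbf w,x_a\rangle)+c\,\mathbb E_{W_k}h_{\max\{W_k,r_a\}}(\xi_a(\mathbf w)).$$

Each $f_a$ is convex and $L_a$-smooth, with $L_a=4\kappa^2(L+c/r_a)$.

**Proposition 3.1.** *Let $A_k=H(\tau_k)$ if $\gamma=0$, and $A_k=(k+1)H(\gamma)$ if $\gamma>0$. Then:*

*(i) $S\ge P_k$ and $S(\tilde{\mathbf w})=P_k(\tilde{\mathbf w})$.*

*(ii) $S\big(\tfrac12(\tilde{\mathbf w}+\mathbf w)\big)\le\frac12P_k(\tilde{\mathbf w})+\frac12P_k(\mathbf w)$ for every $\mathbf w$.*

*(iii) $B_k(\mathbf w^*)\le\varphi_kA_k$.*

*(iv) $c\,\mathbb E_a[1/\max\{r_a,\gamma\}]\le64B_k(\tilde{\mathbf w})/\varphi_k+4c/\tau_0$.*

**Proof:** Fix $a$ and write $\tilde\xi=\xi_a(\tilde{\mathbf w})$ and $\xi=\xi_a(\mathbf w)$.

For (i) and (ii), fix a value $W$ of $W_k$. If $W\ge r_a$, the corresponding summands of $S$ and $P_k$ are the same convex function. The same is true of the parts involving $\ell_0$ and $g$. If $W<r_a$, then $r_a>\tau_k$, and hence $r_a\le|\tilde\xi|/2$. In that case $h_{r_a}\ge h_W$, both functions equal $|\tilde\xi|$ at $\tilde\xi$, and

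$$h_{r_a}\Big(\frac{\tilde\xi+\xi}2\Big)\le\max\Big\{\frac{|\tilde\xi+\xi|}2,r_a\Big\}\le\frac{|\tilde\xi|+|\xi|}2\le\frac{h_W(\tilde\xi)+h_W(\xi)}2.$$

Averaging gives (i) and (ii).

For (iii), the difference $h_r(\xi)-|\xi|$ is at most $r/2$ and vanishes when $r\le|\xi|$. Therefore

$$\mathbb E\,h_{W_k}(\xi)-|\xi|\le\frac{\varphi_k}2\sum_{l\le k:\ \tau_l>|\xi|}\frac1{\max\{\tau_l,\gamma\}}.$$

If $\gamma=0$, the sum is geometric and at most $2/\max\{|\xi|,\tau_k\}$. If $\gamma>0$, it is at most $(k+1)/\max\{|\xi|,\gamma\}$.

For (iv), a term with $r_a\ge\tau_0/4$ has $1/r_a\le4/\tau_0$. For any other term, $r=8r_a$ is one of $\tau_0,\dots,\tau_k$, and $|\tilde\xi|<4r_a=r/2$ by the definition of $r_a$. Thus $h_r(\tilde\xi)-|\tilde\xi|\ge r/8$, and

$$\mathbb E\,h_{W_k}(\tilde\xi)-|\tilde\xi|\ge\frac r8\Pr(W_k\ge r)=\frac{\varphi_k}{8\max\{r,\gamma\}}\ge\frac{\varphi_k}{64\max\{r_a,\gamma\}}.$$

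Averaging over $a$ proves (iv). ∎

## 4. STOCHASTIC ADAPTIVE SMOOTHING ALGORITHM FOR AUC MAXIMIZATION

The algorithm, SASAM, is given in **Table 1**. As for SPDAM, an *iteration* consists of $O(m)$ operations on vectors in $\mathbb R^d$ and at most one proximal step for $g$. The gradient $\nabla f$ is a linear combination of the $n$ examples, with coefficients determined by their current and anchor scores. We therefore charge $\lceil n/m\rceil$ iterations for it, and the same for setting up an anchor.

**TABLE 1 |** Stochastic Adaptive Smoothing for AUC Maximization (SASAM).

> Choose $\mathbf w^{(0)}$, $\tau_0$ and $1\le m\le n$. Set $\gamma=0$ and $p=m/(2n)$.
>
> **Stage** $k=0,1,\dots$: starting from $\mathbf w^{(k)}$, perform five rounds, each anchored at the current point. Call the result $\mathbf w^{(k+1)}$.
>
> **Round** with anchor $\tilde{\mathbf w}$:
>
> 1. Form the surrogate. Set $\bar L=\mathbb E_aL_a$, $M=\bar L(1+\frac1{pm})$, $\theta=\min\{\frac12,\sqrt{\lambda/M}\}$ and $T=\lceil18/\theta\rceil$.
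> 2. Set $\mathbf u_0=\mathbf v_0=\mathbf z_0=\tilde{\mathbf w}$.
> 3. For $t=0,\dots,T-1$, draw a batch $I$ of $m$ independent terms with density $L_a/\bar L$ relative to $\mathbb E_a$, and set
>    - $\mathbf y_t=\theta\mathbf z_t+p\mathbf v_t+(1-\theta-p)\mathbf u_t$,
>    - $G_t=\nabla f(\mathbf v_t)+\frac1m\sum_{a\in I}\frac{\bar L}{L_a}\big(\nabla f_a(\mathbf y_t)-\nabla f_a(\mathbf v_t)\big)$,
>    - $\mathbf z_{t+1}=\operatorname{argmin}_{\mathbf z}\{\langle G_t,\mathbf z\rangle+g(\mathbf z)+\frac{M\theta}2\|\mathbf z-\mathbf z_t\|^2\}$,
>    - $\mathbf u_{t+1}=\mathbf y_t+\theta(\mathbf z_{t+1}-\mathbf z_t)$,
>    - $\mathbf v_{t+1}=\mathbf u_t$ with probability $p$, and $\mathbf v_{t+1}=\mathbf v_t$ otherwise.
> 4. Return $\mathbf w^+=\frac1T\sum_{t<T}\mathbf u_t$.

The remaining scalar work is nearly linear when $\ell_0$ is piecewise quadratic with $O(1)$ pieces and $\nu$ is supported on $O(1)$ points, as for the square and hinge losses. Represent each example by its anchor score and its current score. Its gradient coefficient is then a sum, over the opposite class, of a function that is affine on each of $O((k+1)^2)$ axis-parallel rectangles. Range trees [24] give all coefficients in $O(n(k+1)^2\log^2n)$ operations. Likewise, $L_a$ is constant on $O(n(k+1))$ intervals of the sorted anchor scores, so terms can be sampled without listing the pairs. For other losses, our bounds count vector and proximal operations only.

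**Theorem 4.1.** *Assume (2), and choose $\tau_0$ so that $\tau_0\ge c/\mu$ and $P(\mathbf w^{(0)})-P^*\le\mu\tau_0^2/2$. Then for every $k\ge0$, SASAM satisfies*

$$\frac\lambda2\,\mathbb E\|\mathbf w^{(k+1)}-\mathbf w^*\|^2\le\mathbb EP(\mathbf w^{(k+1)})-P^*\le4^{-k}\tau_0^2\big(\mu+12H(\tau_k)\big).\tag{4}$$

*The expected number of iterations in stage $k$ is*

$$O\Big(\frac nm+\frac{\sqrt{nQ(\tau_k)}}m+\sqrt{Q(\tau_k)}\Big),\tag{5}$$

*where the implied constant is absolute.*

We make four comments before the proof.

First, for the square loss $H=0$ and $Q=8\kappa^2/\lambda$. Each of the last two terms of (5) is at most $\sqrt{nQ/m}$, so (1) follows, now under (2) alone. The optimal dual variables in [1] are linear functions of $\mathbf w^*$ and can be recovered at the same rate.

Second, for the hinge loss on any dataset, $H(\tau)\le1/(2\tau)$. Take $m=1$ and $\epsilon\le\kappa^2/\lambda$, and stop when $\tau_k\le\epsilon/7$. Summing (5) gives $O(n\log(\tau_0/\epsilon)+\kappa\sqrt{n/(\lambda\epsilon)})$, the known worst-case rate.

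Third, suppose that $F(r)\le\rho r+\varepsilon_0$. By (3), as long as $\tau_k\ge\varepsilon_0/\rho$, the hinge loss behaves like a smooth loss with constant $O(\rho(1+\log_+\frac1{\rho\tau_k}))$. The algorithm uses none of $H$, $\rho$ and $\varepsilon_0$.

Fourth, if the negative class is a single point at the origin, $P$ is the usual SVM objective. The theorem therefore applies to SVM classification as well.

The proof uses two lemmas. Write $E_k(\mathbf w)=P_k(\mathbf w)-P^*$, which bounds both $B_k(\mathbf w)$ and $P(\mathbf w)-P^*$. For an anchor $\tilde{\mathbf w}$, write $\bar{\mathbf w}=(\tilde{\mathbf w}+\mathbf w^*)/2$.

**Lemma 4.1.** *Conditionally on its anchor, a round in stage $k$ satisfies*

$$\mathbb E\,S(\mathbf w^+)\le S(\bar{\mathbf w})+\tfrac18E_k(\tilde{\mathbf w}).\tag{6}$$

**Proof:** Condition on the state at step $t$. Let $\mathcal L$ be the tangent affine function of $f$ at $\mathbf y_t$. The sampled functions $(\bar L/L_a)f_a$ are convex and $\bar L$-smooth, with mean $f$. Hence $G_t$ is unbiased, and co-coercivity gives

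$$\mathbb E\|G_t-\nabla f(\mathbf y_t)\|^2\le\frac{2\bar L}m\big(f(\mathbf v_t)-\mathcal L(\mathbf v_t)\big).$$

Put $\Delta=\mathbf z_{t+1}-\mathbf z_t$. Smoothness of $f$ and Young's inequality give

$$f(\mathbf u_{t+1})\le f(\mathbf y_t)+\theta\langle G_t,\Delta\rangle+\frac{M\theta^2}2\|\Delta\|^2+\frac{pm}{2\bar L}\|G_t-\nabla f(\mathbf y_t)\|^2.$$

With $d_t=\frac{M\theta^2}2\|\mathbf z_t-\bar{\mathbf w}\|^2$, the definition of $\mathbf z_{t+1}$ gives

$$\theta\langle G_t,\Delta\rangle+\theta g(\mathbf z_{t+1})+\frac{M\theta^2}2\|\Delta\|^2\le\theta\langle G_t,\bar{\mathbf w}-\mathbf z_t\rangle+\theta g(\bar{\mathbf w})+d_t-d_{t+1}.$$

Moreover,

$$f(\mathbf y_t)+\theta\langle\nabla f(\mathbf y_t),\bar{\mathbf w}-\mathbf z_t\rangle=\theta\mathcal L(\bar{\mathbf w})+p\mathcal L(\mathbf v_t)+(1-\theta-p)\mathcal L(\mathbf u_t).$$

Combine these four displays. Use $\mathcal L\le f$, and convexity of $g$ at $\mathbf u_{t+1}=\theta\mathbf z_{t+1}+p\mathbf v_t+(1-\theta-p)\mathbf u_t$. The result is

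$$\mathbb E[S(\mathbf u_{t+1})+d_{t+1}]\le\theta S(\bar{\mathbf w})+pS(\mathbf v_t)+(1-\theta-p)S(\mathbf u_t)+d_t.$$

Add the identity $\mathbb ES(\mathbf v_{t+1})=pS(\mathbf u_t)+(1-p)S(\mathbf v_t)$. For $\Phi_t=S(\mathbf u_t)+S(\mathbf v_t)+d_t$, this yields

$$\theta\big(S(\mathbf u_t)-S(\bar{\mathbf w})\big)\le\Phi_t-\mathbb E\Phi_{t+1}.$$

By Proposition 3.1(i), $\Phi_T\ge2P^*$ and $\Phi_0=2P_k(\tilde{\mathbf w})+d_0$. By $M\theta^2\le\lambda$ and (2),

$$d_0\le\frac\lambda8\|\tilde{\mathbf w}-\mathbf w^*\|^2\le\frac14E_k(\tilde{\mathbf w}).$$

Summing over $t$ and using convexity gives $\theta T(\mathbb ES(\mathbf w^+)-S(\bar{\mathbf w}))\le\frac94E_k(\tilde{\mathbf w})$. Since $\theta T\ge18$, (6) follows. ∎

**Lemma 4.2.** *Let $\tau_0$ be as in Theorem 4.1, let $\gamma\in[0,\tau_0]$, and suppose that every round satisfies (6). If $\mathbf w$ is an anchor or the output of stage $k$, then*

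$$\mathbb E\,E_k(\mathbf w)\le\varphi_k(\mu+12A_k).\tag{7}$$

*The widths at each anchor of stage $k$ satisfy*

$$\mathbb E\Big[c\,\mathbb E_a\frac1{\max\{r_a,\gamma\}}\Big]\le68\mu+768A_k.\tag{8}$$

**Proof:** By (6) and Proposition 3.1(i)–(iii),

$$\mathbb E[E_k(\mathbf w^+)\mid\tilde{\mathbf w}]\le\tfrac58E_k(\tilde{\mathbf w})+\tfrac12\varphi_kA_k.$$

Let $e_k=\mathbb EE_k(\mathbf w^{(k)})/\varphi_k$. After $j$ rounds of stage $k$, the expectation of $E_k$ is at most

$$\varphi_k\big((5/8)^je_k+\tfrac43A_k\big).\tag{9}$$

We have $(5/8)^5\le1/8$, $E_{k+1}\le E_k$ and $\varphi_{k+1}\ge\varphi_k/4$. Hence $e_{k+1}\le e_k/2+\frac{16}3A_k$.

Initially $\varphi_0=\tau_0^2$ and $B_0\le c\tau_0/2\le\mu\tau_0^2/2$, so $e_0\le\mu$. As $A_k$ is non-decreasing, induction gives $e_k\le\mu+\frac{32}3A_k$. Substituting this in (9) proves (7). Finally, (8) follows from (7), Proposition 3.1(iv), $B_k\le E_k$ and $c/\tau_0\le\mu$. ∎

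**Proof of Theorem 4.1:** With $\gamma=0$ we have $\varphi_k=4^{-k}\tau_0^2$ and $A_k=H(\tau_k)$. Thus (2) and (7) give (4).

Given its anchor, a round takes $T$ steps and, in expectation, at most $1+pT$ full gradients. It therefore costs $O(n/m+T)$ iterations, where

$$T=O\Big(1+\big(1+\sqrt n/m\big)\sqrt{\bar L/\lambda}\Big).$$

By (8), $\mathbb E\bar L/\lambda\le68+768\,Q(\tau_k)$. Jensen's inequality gives (5). ∎

If some pair lies exactly on the margin, then $Q(\tau)\to\infty$ as $\tau\to0$. The next theorem shows that scales below the influence of a single pair can be ignored. From now on the loss is the hinge loss, and

$$\gamma=\frac{\kappa^2}{\lambda N},\qquad\text{so that}\qquad Q(\gamma)=2\sum_a\min\Big\{1,\frac\gamma{|\xi_a(\mathbf w^*)|}\Big\}.\tag{10}$$

A *subproblem of size $s$* asks for the minimizer of $g$ plus a linear function plus $s$ weighted pair losses, each a hinge or a smoothed hinge $f_a$.

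**Theorem 4.2.** *Let $g$ be $\lambda$-strongly convex, let $\tau_0$ be as in Theorem 4.1, let $\eta\in(0,1)$, and put $\Lambda=\log(2N\tau_0/(\gamma\eta))$. There is an algorithm that returns $\mathbf w^*$ with probability at least $1-\eta$ and makes $O(\Lambda)$ passes over the data. It solves $O(\Lambda)$ subproblems of expected size $O(1+\Lambda Q(\gamma))$, and one final subproblem which on success has size at most $Q(\gamma)$.*

**Proof:** Run the stages of Table 1 with $\gamma$ from (10), and replace each round as follows. Let

$$\mathcal D_a(\mathbf w)=f_a(\mathbf w)-f_a(\tilde{\mathbf w})-\langle\nabla f_a(\tilde{\mathbf w}),\mathbf w-\tilde{\mathbf w}\rangle.$$

Draw independent Bernoulli variables $\chi_a$ with means

$$\pi_a=\min\Big\{1,\frac{36L_a}{\lambda N}\Big\}=\min\Big\{1,\frac{72\gamma}{r_a}\Big\}.$$

Let $\mathbf w^+$ minimize $\hat S=S+\frac1N\sum_a(\chi_a/\pi_a-1)\mathcal D_a$. Once $\nabla f(\tilde{\mathbf w})$ is known, this is a subproblem of size $\sum_a\chi_a$.

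We verify (6). Let $\mathbf w_S$ minimize $S$, and put $\Gamma(\mathbf w)=S(\mathbf w)-S(\mathbf w_S)$. Since $\mathbb E\hat S(\mathbf w^+)\le\mathbb E\hat S(\mathbf w_S)=S(\mathbf w_S)$,

$$\mathbb E\Gamma(\mathbf w^+)\le\frac1N\sum_a\mathbb E\big[(1-\chi_a/\pi_a)\mathcal D_a(\mathbf w^+)\big].$$

Summands with $\pi_a=1$ vanish. For any other $a$, condition on the remaining Bernoulli variables, and let $\mathbf w^0$ and $\mathbf w^1$ be the minimizers for $\chi_a=0$ and $\chi_a=1$. Strong convexity of the two objectives gives

$$\lambda N\pi_a\|\mathbf w^0-\mathbf w^1\|^2\le\mathcal D_a(\mathbf w^0)-\mathcal D_a(\mathbf w^1)\le\|\nabla\mathcal D_a(\mathbf w^0)\|\,\|\mathbf w^0-\mathbf w^1\|.$$

The conditional expectation of the summand is therefore

$$(1-\pi_a)\big(\mathcal D_a(\mathbf w^0)-\mathcal D_a(\mathbf w^1)\big)\le\frac{(1-\pi_a)\|\nabla\mathcal D_a(\mathbf w^0)\|^2}{36L_a}\le\frac{\mathbb E_{\chi_a}\|\nabla\mathcal D_a(\mathbf w^+)\|^2}{36L_a}.$$

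Co-coercivity and optimality of $\mathbf w_S$ give

$$\mathbb E_a\frac{\|\nabla f_a(\mathbf w)-\nabla f_a(\mathbf w_S)\|^2}{L_a}\le2\Gamma(\mathbf w).$$

Applying this at $\mathbf w^+$ and $\tilde{\mathbf w}$, we obtain $\mathbb E\Gamma(\mathbf w^+)\le\frac19(\mathbb E\Gamma(\mathbf w^+)+\Gamma(\tilde{\mathbf w}))$. Hence $\mathbb E\Gamma(\mathbf w^+)\le\Gamma(\tilde{\mathbf w})/8\le E_k(\tilde{\mathbf w})/8$, which implies (6).

Lemma 4.2 now applies. Since $\sum_a\pi_a\le(36/\mu)\,c\,\mathbb E_a[1/\max\{r_a,\gamma\}]$, inequality (8) bounds the expected size in stage $k$ by $O(1+(k+1)Q(\gamma))$.

Let $\mathbf w$ be the output of a stage with $\tau_k\le\gamma$. By (2), (7) and $Q(\gamma)\le2N$,

$$\mathbb E\big[4\kappa^2\|\mathbf w-\mathbf w^*\|^2\big]\le2\tau_k\gamma\big(1+24(k+1)N\big).$$

For some $k=O(\Lambda)$ this is at most $\eta\gamma^2$. Then, with probability at least $1-\eta$, every slack at $\mathbf w$ is within $\gamma$ of its value at $\mathbf w^*$.

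For each pair with $|\xi_a(\mathbf w)|>\gamma$, replace the hinge by the affine piece active at $\mathbf w$. The new objective is strongly convex and agrees with $P$ near $\mathbf w^*$, so its minimizer is $\mathbf w^*$. Every remaining pair has $|\xi_a(\mathbf w^*)|\le2\gamma$, and by (10) there are at most $Q(\gamma)$ of them. ∎

Theorem 4.2 does not count the cost of the subproblems. For $g=\frac\lambda2\|\cdot\|^2$, the dual of a subproblem is a box-constrained quadratic program in $O(s\Lambda)$ variables, because $h_r(\xi)=\max_{|\alpha|\le1}\{\alpha\xi+r(1-\alpha^2)/2\}$. Forming it takes $O(s^2)$ inner products.

## 5. THE CONDITION NUMBER ON RANDOM DATA

We now bound $Q$ for the hinge loss. The labels and $g$ are fixed, and the features are random with $\|x_i\|\le\kappa$. Let $n_{\min}=\min\{n_+,n_-\}$ and $q=\lceil3\log_2n\rceil$.

Call a density $\psi$ on $\mathbb R^d$ *$D$-spread* if

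$$\int_{v^\perp}\sup_{\zeta\in\mathbb R}\psi(z+\zeta v)\,dz\le D\quad\text{for every unit vector }v.$$

For example, an arbitrary point perturbed uniformly within a ball of radius $\sigma$ has a $(\sqrt d/\sigma)$-spread density. This is a smoothed-analysis model in the sense of [25].

Fix $R>0$, and put $\rho=D/R$ and $Q_\rho=\rho\kappa^2/\lambda$. Then $\rho$ bounds the density of the score $\langle\mathbf w,x_i\rangle$ for each fixed $\mathbf w$ with $\|\mathbf w\|\ge R$.

**Theorem 5.1.** *There is an absolute constant $C$ for which the following hold.*

*(a) Suppose that the examples of the larger class are i.i.d. and that their projections on unit vectors have densities at most $D$. With probability at least $1-1/n$, either $\|\mathbf w^*\|<R$ or*

$$H(\tau)\le C\rho\Big(1+\log_+\frac1{\rho\tau}\Big)+\frac{Cd\log n}{n\tau}\quad\text{for all }\tau>0.$$

*(b) Suppose that the examples are independent with $D$-spread densities, that $g$ is $\lambda$-strongly convex, and that $Q_\rho\le n_{\min}/(1344q)$. For any $\eta\in(0,1)$, with probability at least $1-\eta-1/n$, either $\|\mathbf w^*\|<R$ or*

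$$Q(\gamma)\le C(1+Q_\rho)\,\eta^{-1}\log^2n.$$

*If $R=1/(4\kappa)$, the alternative $\|\mathbf w^*\|<R$ can be omitted in both parts.*

Suppose that $Q_\rho\ge1$, that $\eta$ is constant, and that the displayed bounds hold. Theorem 4.1 then shows that SASAM reaches expected error $\epsilon$ in

$$\tilde O\Big(\frac nm+\frac{\sqrt{nQ_\rho}}m+\sqrt{Q_\rho}\Big)$$

expected iterations, where $\epsilon$ enters only through logarithms.

- In case (a), this holds for every $\lambda$ satisfying (2), down to $\epsilon=\tilde O(d^2/(\rho n^2))$. One stops when $\tau_k$ is of order $d\log n/(\rho n)$.
- In case (b), it holds down to $\epsilon=\tilde O(\rho\gamma^2)=\tilde O(\rho\kappa^4/(\lambda N)^2)$. One stops when $\tau_k\in[\gamma,2\gamma)$. Theorem 4.2 gives the exact minimizer using subproblems of size $\tilde O(Q_\rho)$.

The difficulty in (b) is that changing one example can move the scores by much more than $\gamma$. We handle it by comparing only configurations in which the changed examples have nearly the same scores.

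Let $s_i=\langle\mathbf w^*,x_i\rangle-\mathbb I_{[y_i=1]}$, so that the slack of a pair is $s_i-s_j$. Define

$$Z_i(r)=\#\{j\le n:|s_j-s_i|\le r\},\qquad\omega_i=\max\{r\ge0:r\le12q\gamma Z_i(r)\}.$$

The maximum exists because $Z_i$ is bounded and non-decreasing.

**Lemma 5.1.** *Under the hypotheses of (b), let $i\notin J\subseteq\{1,\dots,n\}$ with $1\le|J|\le q$, and let $\delta>0$. The event*

$$\mathcal A=\{\|\mathbf w^*\|\ge R,\ \ \omega_i\le\delta,\ \ |s_j-s_i|\le\delta\text{ for all }j\in J\}$$

*has probability at most $(7\rho\delta)^{|J|}$.*

**Proof:** A $D$-spread density supported in a ball of radius $\kappa$ has $D\ge1/(2\kappa)$. Hence $\kappa/(\lambda R)\le2Q_\rho$, and the hypothesis on $Q_\rho$ gives

$$\frac{2\kappa q}{\lambda n_{\min}}\le\frac R8.\tag{11}$$

Condition on the examples outside $J$. Let $P^0$ be $P$ with all pairs meeting $J$ deleted, and let $\mathbf w^0$ be its minimizer. The deleted pairs have total weight at most $q/n_{\min}$, and each pair loss is $2\kappa$-Lipschitz. Strong convexity and (11) give $\|\mathbf w^*-\mathbf w^0\|\le R/8$.

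If $\|\mathbf w^0\|<7R/8$, then $\mathcal A$ is impossible. Otherwise let $v=\mathbf w^0/\|\mathbf w^0\|$, so that $\langle\mathbf w^*,v\rangle\ge3R/4$. For $j\in J$ write $x_j=z_j+\zeta_jv$ with $z_j\perp v$, and fix the $z_j$.

Take two vectors $\zeta,\zeta'$ for which all features have norm at most $\kappa$ and $\mathcal A$ holds. Let $\mathbf w,\mathbf w'$ be the corresponding minimizers, and use primes for the second configuration. Put $\Delta=\|\zeta-\zeta'\|_\infty$ and $e=2\kappa\|\mathbf w-\mathbf w'\|$. For every index $j$,

$$(s_j'-s_i')-(s_j-s_i)=\langle\mathbf w'-\mathbf w,x_j-x_i\rangle+(\zeta_j'-\zeta_j)\langle\mathbf w',v\rangle,\tag{12}$$

where the last term is absent if $j\notin J$. Applying (12) to the indices in $J$ gives

$$\tfrac34R\Delta\le2\delta+e.\tag{13}$$

The optimality conditions are

$$\frac1N\sum_a\alpha_ax_a\in\partial P^0(\mathbf w),\qquad\frac1N\sum_a\alpha_a'x_a'\in\partial P^0(\mathbf w').$$

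The sums run over pairs meeting $J$. Each multiplier lies in $[0,1]$, and it is determined by the sign of the slack when the slack is nonzero.

If $|s_l-s_i|>\delta+e$, then $l\notin J$. By (12), for every $j\in J$ the differences $s_l-s_j$ and $s_l'-s_j'$ then have the same strict sign. So at most $qZ_i(\delta+e)$ multipliers differ between the two configurations. Since $\|x_a-x_a'\|\le2\Delta$, strong monotonicity of $\partial P^0$ gives

$$\lambda\|\mathbf w-\mathbf w'\|\le\frac{2q\Delta}{n_{\min}}+\frac{2\kappa q}NZ_i(\delta+e).$$

Multiply by $2\kappa/\lambda$ and use (11) and (13). This gives $e\le(2\delta+e)/3+4q\gamma Z_i(\delta+e)$, that is,

$$e\le\delta+6q\gamma Z_i(\delta+e).$$

If $e>0$, then $\delta+e>\omega_i$, so the last term is less than $(\delta+e)/2$. In all cases $e\le3\delta$, and (13) yields $\Delta\le7\delta/R$.

Thus, for fixed $(z_j)$, the admissible vectors $\zeta$ lie in a cube of side $7\delta/R$. Integrating over the $z_j$ and using the $D$-spread property proves the lemma. ∎

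**Proof of Theorem 5.1:** (a) We use the relative Vapnik–Chervonenkis inequality [23, Theorem 5.1] in the following form. For $n'\ge n/2$ i.i.d. points, where $n'\le n$, and a class of sets of VC dimension $V\ge1$, with probability at least $1-1/n$ every set has empirical mass at most twice its probability plus $O(V\log n/n)$.

Slabs in $\mathbb R^d$ have VC dimension $O(d)$. Fix an example of the smaller class. If $\|\mathbf w^*\|\ge R$, its partners with absolute slack at most $r$ lie in a slab of width at most $2r/R$. Hence $F(r)\le4\rho r+O(d\log n/n)$, and (3) applies.

(b) Put $\delta_0=48q^2\gamma$ and let $\delta\ge\delta_0$. If $\delta/2<\omega_i\le\delta$, then $Z_i(\delta)\ge\delta/(24q\gamma)\ge2q$. There are then at least $(\delta/(48q\gamma))^q$ ordered $q$-tuples of distinct indices, all different from $i$, whose scores are within $\delta$ of $s_i$. Lemma 5.1 and Markov's inequality give

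$$\Pr\big(\|\mathbf w^*\|\ge R,\ \delta/2<\omega_i\le\delta\big)\le(336\,qn\rho\gamma)^q\le2^{-q},$$

because $n\rho\gamma=nQ_\rho/N\le2Q_\rho/n_{\min}$.

Since $\omega_i\le12q\gamma n$, at most $n$ dyadic intervals cover the possible values above $\delta_0$. A union bound shows that

$$\Pr\big(\|\mathbf w^*\|\ge R,\ \max_i\omega_i>\delta_0\big)\le n^22^{-q}\le1/n.$$

Let $\mathcal G=\{\|\mathbf w^*\|\ge R,\ \max_i\omega_i\le\delta_0\}$. Lemma 5.1 with $|J|=1$ and $\delta=r+\delta_0$ gives $\mathbb E[F(r)\mathbb I_{\mathcal G}]\le7\rho(r+\delta_0)$. Integrating as in (3), and using $\rho\gamma=Q_\rho/N$, we obtain

$$\mathbb E[Q(\gamma)\mathbb I_{\mathcal G}]\le14Q_\rho\Big(1+\log_+\frac N{Q_\rho}+48q^2\Big)=O\big((1+Q_\rho)\log^2n\big).$$

Markov's inequality completes (b).

Finally, suppose that $\|\mathbf w^*\|<R=1/(4\kappa)$. Every slack then has absolute value at least $1/2$, so $H\le1$. In both parts $D\ge1/(2\kappa)$, so $\rho\ge2$, and both bounds hold. ∎

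## 6. CONCLUSION

We extended the convergence theorem of [1] to non-smooth losses under quadratic growth. The rate is governed by the slacks at the minimizer. For the hinge loss on data with a bounded score density, it matches the square-loss rate up to logarithmic factors over the ranges stated in Section 5. Exact minimization needs only logarithmically many passes.

Two questions remain open. Exact termination uses a separate solver for the small subproblems, and we do not know whether first-order steps alone can keep the same rate at every accuracy. It would also be interesting to find a single estimate that interpolates between the two parts of Theorem 5.1.
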